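# DG-PK: A Synchronous Distributed MCMC Algorithm Scaling with the Local Dimension via Poisson Kicks within Gibbs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a posterior distribution is split across the workers of a cluster, each worker often sees only a few linear features of the parameter. Known guarantees nevertheless charge every worker for the full dimension $d$. For instance, the bounds for the DG-LMC algorithm of Plassier, Vono, Durmus and Moulines are $\tilde O(d^2/\varepsilon^2)$ communication rounds and $\tilde O(d^3/\varepsilon^4)$ gradient evaluations per worker at precision $\varepsilon$. We give a sampler for the same model which uses $\tilde O(\kappa)$ rounds and $\tilde O(\kappa\max_i d_i^{1/3})$ gradient evaluations per worker. Here $\kappa$ is a condition number and $d_i$ is the dimension of the $i$-th local potential. The global dimension, the number of workers and the precision enter only through logarithms. The result needs no warm start and assumes only Lipschitz gradients and a log-Sobolev inequality. For factors of bounded dimension, it yields nearly linear work and polylogarithmic depth at fixed $\kappa$.

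## 1 Introduction

Large datasets are commonly stored on several machines coordinated by a master node. Bayesian inference on such a cluster has two costs: the number of times the machines synchronise, and the amount each of them computes and transmits. We aim to make both small at once.

We adopt the model of Plassier et al. (2021). There are $b$ workers, and the posterior on $\mathbb R^d$ is

$$\Pi(\mathrm d\theta)\propto \mathrm e^{-U(\theta)}\mathrm d\theta,\qquad U(\theta)=\sum_{i=1}^bU_i(A_i\theta),\qquad A_i\in\mathbb R^{d_i\times d}.\tag{1}$$

The master knows the matrices $A_i$, while only worker $i$ has access to $U_i:\mathbb R^{d_i}\to\mathbb R$. A *round* consists of one message from the master to each worker and one reply from each worker.

Plassier et al. (2021) analysed DG-LMC, which runs Langevin steps inside a Gibbs sampler for an approximate augmentation of (1). For smooth and strongly convex $U_i$ with $b\max_id_i=O(d)$, their main result is a mixing time of $\tilde O(d^2/\varepsilon^2)$ rounds in Wasserstein distance.

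Much faster samplers have appeared since, and any of them can be run on the cluster by assembling $\nabla U$ at each query. The best bounds we know in terms of the dimension are $\tilde O(d^{1/5})$ queries at high accuracy (Chen et al., 2026b) and $d^{o(1)}$ queries at fixed accuracy (OpenAI, 2026). This route cannot reach a polylogarithmic cost, because general strongly log-concave targets require $\exp(\Omega(\log^{1/3}d))$ queries (Zhou and Suzuki, 2026). To go further, one has to use the factorisation (1).

The paper makes three contributions. (1) Section 2 constructs *Distributed Gibbs using Poisson Kicks* (DG-PK). It corrects each factor separately, at random times drawn in advance, and has no accept/reject step. (2) Section 3 contains the main result, Theorem 5. At fixed condition number, the number of rounds is polylogarithmic and, up to logarithms, the load of a worker depends only on the local dimensions. Section 4 compares this with earlier work. (3) Section 5 shows that no common tuning of DG-LMC achieves this, and derives a sampler with nearly linear work and polylogarithmic depth for well-conditioned models such as logistic regression. Proofs are collected in the appendix.

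**Notations and conventions.** We write $|\cdot|$ for the Euclidean norm, $|\theta|_Q=|Q^{1/2}\theta|$, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The standard Gaussian law on $\mathbb R^k$ is $\mathrm N_k$. We set $\mathrm{TV}(\mu,\nu)=\sup_{\mathsf A}|\mu(\mathsf A)-\nu(\mathsf A)|$. The Wasserstein distances of order 2 for $|\cdot|$ and $|\cdot|_Q$ are $W_2$ and $W_Q$. We put $p=\sum_id_i$; integrability of (1) forces $d\le p$. The symbol $\tilde O$ hides polylogarithmic factors. A $3\times3$ matrix acts blockwise on triples $w=(x,u,v)\in(\mathbb R^d)^3$. For a matrix $B$ with $d$ columns, $Bw=(Bx,Bu,Bv)$. For $\beta\in\mathbb R^3$ and $g\in\mathbb R^d$, $\beta\otimes g=(\beta_1g,\beta_2g,\beta_3g)$. Computations and messages use exact real numbers.

## 2 Distributed Gibbs using Poisson Kicks (DG-PK)

We work under two assumptions.

**H1.** *Each $U_i$ is differentiable and $\nabla U_i$ is $M_i$-Lipschitz, with $M_i>0$. The master knows a positive definite matrix $Q\succeq\sum_iM_iA_i^\top A_i$.*

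**H2.** *$\Pi$ is a probability measure and there is $\kappa\ge1$ such that, for every $\mu$ with a smooth density,*

$$\mathrm{KL}(\mu|\Pi)\le\frac\kappa2\int\Big|Q^{-1/2}\nabla\log\frac{\mathrm d\mu}{\mathrm d\Pi}\Big|^2\mathrm d\mu .$$

These are weaker than the assumptions of Plassier et al. (2021). There, each $U_i$ is also $m_i$-strongly convex and $\sum_iA_i^\top A_i$ is invertible. With $Q=\sum_iM_iA_i^\top A_i$ and $\kappa=\max_iM_i/m_i$, we then have $\nabla^2U\succeq Q/\kappa$, so H2 follows from the Bakry–Émery criterion. This $\kappa$ does not depend on the conditioning of the $A_i$.

Define $B_i=M_i^{1/2}A_iQ^{-1/2}$ and the *leverage* $\tau_i=\operatorname{tr}(B_i^\top B_i)$ of worker $i$. By H1,

$$\sum_iB_i^\top B_i\preceq I,\qquad\tau_i\le d_i,\qquad\sum_i\tau_i\le d.\tag{2}$$

The algorithm has two integer parameters, $n\ge1$ and $L\ge8$. They determine

$$N_i=\Big\lceil L+\frac{L(\tau_i+2L)}{n^2}\Big\rceil,\quad \mathsf N=\sum_iN_i,\quad \ell=1+\lfloor\log_2(7\mathsf N)\rfloor,\quad h=\frac1{2500\,\ell},\quad K=\Big\lceil\frac{\kappa L}h\Big\rceil,\tag{3}$$

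as well as $\lambda_i=N_i/n$, $\eta_i=(h/N_i)^{1/2}$, $\alpha=\pi/(4n)$, $\mathsf s=\sin\alpha$ and $\mathsf c=\cos\alpha$. We have $\mathsf s\le\mathsf s/\mathsf c\le1/n$ and $\mathsf c\ge1/\sqrt2$.

**The Gibbs sampler.** We augment $\theta$ with $\mathbf y\sim\mathrm N(\theta,hQ^{-1})$, which leaves the marginal $\Pi$ unchanged. The resulting Gibbs sampler is the proximal sampler of Lee et al. (2021). Given $\mathbf y$, write $\theta=\mathbf y+\sqrt hQ^{-1/2}x$. Then $x$ has law

$$\nu(\mathrm dx)\propto\mathrm e^{-|x|^2/2-f(x)}\mathrm dx,\qquad f(x)=\sum_if_i(B_ix),\qquad f_i(z)=U_i\big(A_i\mathbf y+\sqrt{h/M_i}\,z\big).\tag{4}$$

Both $\nabla f_i$ and $\nabla f$ are $h$-Lipschitz. The remaining task is to sample from $\nu$, which still couples all the workers.

**Tilted noise.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\chi(r)=\max(-\frac12,\min(r,\frac12))$ and

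$$F_t(s)=\int_{-\infty}^s(1-\chi(tr))\varphi(r)\,\mathrm dr,\qquad\psi(t,\omega)=F_t^{-1}(\Phi(\omega)).$$

Since $\chi$ is odd, $F_t$ is a distribution function. For $c,\xi\in\mathbb R^k$, let $\bar c$ be the projection of $c$ on the centred ball of radius $1/4$. Set $T(0,\xi)=\xi$ and, for $c\ne0$,

$$T(c,\xi)=\xi+\big(\psi(|\bar c|,\omega)-\omega\big)\hat c,\qquad\hat c=c/|c|,\quad\omega=\langle\hat c,\xi\rangle .$$

**Proposition 1.** *Let $\xi\sim\mathrm N_k$ and $c,c'\in\mathbb R^k$. Then $T(c,\xi)$ has density $1-\chi(\langle\bar c,\cdot\rangle)$ with respect to $\mathrm N_k$. Moreover, $|T(c,\xi)-\xi|\le1/2$ and*

$$\|T(c,\xi)-T(c',\xi)\|_2\le25\,|c-c'|.$$

Apart from the truncations, this density is affine in $c$. This is what will make the bias exponentially small.

**A sweep.** Given $x_0$, the master draws the following independently.

- Two vectors $u_0,v_0\sim\mathrm N_d$.
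- For each $i$, a Poisson process of rate $\lambda_i$ on $(0,n\pi)$, of which at most the first $7N_i$ points are kept. The kept points are listed as $t_1<\dots<t_E$, and $i_e$ is the worker owning $t_e$.
- For each $e\le E$, a standard Gaussian vector $\xi_e\in\mathbb R^{d_{i_e}}$.

The *anchor* of a state $w=(x,u,v)$ is $a=a(w)=x+(\mathsf s/\mathsf c)u$. The right-continuous path $(w_t)_{t\in[0,n\pi]}$ starts at $\mathbf w=(x_0,u_0,v_0)$ and follows three rules.

1. *Flow.* Between jumps,
$$\dot x=\mathsf sv,\qquad\dot u=-\mathsf cv,\qquad\dot v=-\mathsf sx+\mathsf cu-\mathsf s\nabla f(a).\tag{5}$$
2. *Kick.* At time $t_e$, with $i=i_e$, replace $v$ by $v+B_i^\top z_e$, where
$$z_e=-D_iB_iv+\eta_i\,T\Big(\frac{\mathsf s\,r_i}{\lambda_i\eta_i},\xi_e\Big),\qquad r_i=\nabla f_i(B_ix)-\nabla f_i(B_ia),\tag{6}$$
and $D_i=\eta_i^2\big[I+(I-\eta_i^2B_iB_i^\top)^{1/2}\big]^{-1}$.
3. *Flip.* At times $\pi,2\pi,\dots,n\pi$, replace $u$ by $-u$.

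The sweep returns $\Psi(x_0)=x_{n\pi}$. The anchor is constant on each *half-turn* $[k\pi,(k+1)\pi)$, so (5) is an explicit rotation there.

**Computing a sweep in few rounds.** Processing the kicks in order would take at least of order $b$ rounds. We solve for all of them together instead. Put

$$J=\begin{pmatrix}0&0&\mathsf s\\0&0&-\mathsf c\\-\mathsf s&\mathsf c&0\end{pmatrix},\qquad\Sigma=\operatorname{diag}(1,-1,1),\qquad R_t=\mathrm e^{(t-k\pi)J}(\Sigma\mathrm e^{\pi J})^k,\quad k=\lfloor t/\pi\rfloor .$$

The matrix $R_t$ is orthogonal, so $\beta_t=R_t^\top(0,0,1)^\top$ is a unit vector. For $g=(g_0,\dots,g_{n-1})$ and $z=(z_e)_{e\le E}$, define the path

$$\mathcal L(g,z)_t=R_t\Big[-\mathsf s\int_0^t\beta_s\otimes g_{\lfloor s/\pi\rfloor}\,\mathrm ds+\sum_{e:\,t_e\le t}\beta_{t_e}\otimes B_{i_e}^\top z_e\Big].$$

Let $w$ be any right-continuous path with left limits. Set $a_k=a(w_{k\pi})$ and $g_k(w)=\nabla f(a_k)$. Let $z_e(w)$ be given by (6) with $x=x_{t_e-}$, $v=v_{t_e-}$ and $a=a_{\lfloor t_e/\pi\rfloor}$. By variation of constants, the path of the sweep is a fixed point of

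$$\mathcal F(w)_t=R_t\mathbf w+\mathcal L\big(g(w),z(w)\big)_t.\tag{7}$$

One application of $\mathcal F$ takes one round. Worker $i$ evaluates $\nabla f_i$ at the $n$ points $B_ia_k$ and at the points $B_ix_{t_e-}$ with $i_e=i$. The master does the rest, and it needs the path at finitely many times only. We let $\hat\Psi(x_0)$ be the $x$-component at time $n\pi$ of the $L$-th iterate $\mathcal F^L(0)$ of the zero path. All $L$ iterations use the same random variables.

> **Algorithm 1 (DG-PK).**
>
> **Input:** any $\bar\theta\in\mathbb R^d$, and $n,L$. Put $G=|Q^{-1/2}\nabla U(\bar\theta)|+2\sqrt d$.
>
> Draw $\theta_0\sim\mathrm N(\bar\theta,Q^{-1})$. For $k=0,\dots,K-1$:
>
> 1. Draw $\mathbf y\sim\mathrm N(\theta_k,hQ^{-1})$ and define $f$ by (4).
> 2. Set $X_0=0$ and $X_{j+1}=\hat\Psi(X_j)$ for $0\le j<L$, with fresh randomness for each sweep.
> 3. Draw $\zeta\sim\mathrm N_d$ and set $\theta_{k+1}=\mathbf y+\sqrt hQ^{-1/2}(X_L+2^{-L/2}\zeta)$.
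>
> **Output:** the $|\cdot|_Q$-projection of $\theta_K$ on the ball $\{|\theta-\bar\theta|_Q\le\mathsf R\}$, where $\mathsf R=2\kappa G+\sqrt{2\kappa L}$.

## 3 Detailed analysis of DG-PK

### 3.1 Non-Asymptotic Analysis

We assume H1 and H2 throughout. In Propositions 2–4, $\mathbf y$ is fixed and

$$\Delta=6|\nabla f(0)|+\mathsf N\sqrt p .$$

#### 3.1.1 Convergence Results

A sweep is a contraction, and $L$ rounds compute it to exponential accuracy.

**Proposition 2.** *Let $X,X'$ be square integrable, with $(X,X')$ independent of the randomness of a sweep. If all the maps below use this same randomness, then*

$$\|\Psi(X)-\Psi(X')\|_2\le\tfrac12\|X-X'\|_2,$$

$$\|\hat\Psi(X)\|_2\le2\|X\|_2+\Delta,\qquad\|\hat\Psi(X)-\Psi(X)\|_2\le4^{-L}\big(2\|X\|_2+\Delta\big).$$

The difficulty is that different workers read the path at different times, so (2) cannot be applied directly. A maximal inequality shows that this costs only the logarithmic factor $\ell$.

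#### 3.1.2 Quantitative Bounds on the Bias

The flow (5) uses the force at the anchor and therefore does not preserve $\nu\otimes\mathrm N_d\otimes\mathrm N_d$. Its error is a sum of $b$ terms, each linear in $v$. The kicks of worker $i$ cancel the $i$-th term exactly, except where a truncation in $T$ is active.

**Proposition 3.** *If $X\sim\nu$, then $\mathrm{TV}(\operatorname{Law}\Psi(X),\nu)\le2\mathsf N\mathrm e^{-L}$.*

This estimate concerns a stationary input. Proposition 2 transfers it to a cold start.

**Proposition 4.** *In Algorithm 1, conditionally on $\mathbf y$,*

$$\mathrm{TV}\big(\operatorname{Law}(X_L+2^{-L/2}\zeta),\nu\big)\le4\cdot2^{-L/2}\Delta .$$

#### 3.1.3 Mixing Time with Explicit Dependencies

**Theorem 5.** *Assume H1 and H2. There is a universal constant $C$ with the following property. Let $\varepsilon\in(0,1/2]$, $\tau=\max_i\tau_i\le\max_id_i$, and*

$$L=\lceil C\log(\kappa Gp/\varepsilon)\rceil,\qquad n=\big\lceil(L(\tau+2L))^{1/3}\big\rceil .$$

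*Then the law $\hat\Pi$ of the output of Algorithm 1 satisfies*

$$\mathrm{TV}(\hat\Pi,\Pi)\le\varepsilon\qquad\text{and}\qquad W_Q(\hat\Pi,\Pi)\le\varepsilon .$$

*On every execution:*

1. *the number of rounds is $O(\kappa L^4)$;*
2. *each worker $i$ evaluates $\nabla U_i$, and exchanges vectors of $\mathbb R^{d_i}$, at most $O\big(\kappa L^4[L+(L\tau)^{1/3}]\big)$ times.*

*If $\tau=d/b$ is used instead, the same holds with item 2 bounding the average over the workers, whatever the $d_i$.*

Since $W_2\le\lambda_{\min}(Q)^{-1/2}W_Q$, a guarantee in $W_2$ only changes the argument of the logarithm. Starting at the mode, as Plassier et al. (2021) do, gives $G=2\sqrt d$. Table 1 compares the two results in their regime.

*Table 1. Cost of a $W_2$-error $\varepsilon$ when $b\max_id_i=O(d)$. Regularity constants and polylogarithmic factors are omitted.*

| Method | Rounds | Gradient evaluations per worker |
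|---|---|---|
| DG-LMC | $d^2\varepsilon^{-2}$ | $d^3\varepsilon^{-4}$ |
| DG-LMC with Lipschitz Hessians | $d^2\varepsilon^{-2}$ | $d^2\varepsilon^{-2}$ |
| DG-PK | $1$ | $(d/b)^{1/3}$ |
| DG-PK with $\max_id_i=\operatorname{polylog}d$ | $1$ | $1$ |

### 3.2 DG-PK in Practice

The leverages need not be computed: the proofs remain valid if $\tau_i$ is replaced by $d_i$ in (3) and in $\tau=\max_i\tau_i$. The master forms the matrices $D_i$ once. It then performs a constant number of products with $B_i$, $B_i^\top$ and $D_i$ per exchanged vector.

A message of DG-PK is a batch of $O(L+(L\tau)^{1/3})$ vectors, whereas a message of DG-LMC is a single vector. If batches are not allowed, the vectors can be sent one at a time. This takes $\tilde O(\kappa(1+\tau^{1/3}))$ rounds.

The constants in (3) were chosen to keep the proofs short and are not tuning advice. We have not tested the algorithm numerically.

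## 4 Related work

### 4.1 Existing methods

*Distributed samplers.* DG-LMC belongs to the split Gibbs and global consensus family (Vono et al., 2022; Rendell et al., 2021). There a tolerance parameter controls both the bias and the speed of mixing. Among federated methods, Liang et al. (2026) obtain $O((d/\varepsilon^2)^{1/3})$ rounds, and logarithmically many when the workers are nearly homogeneous.

*General gradient samplers.* Chen et al. (2026c) need $\tilde O(\kappa^{2/3}d^{1/3})$ queries for strongly log-concave targets. Chen et al. (2026b) need $\tilde O(\kappa d^{1/5})$ under a log-Sobolev inequality. The subpolynomial bound of OpenAI (2026) was extended to this class by Guo et al. (2026), with a small power of $1/\varepsilon$. Parallel integration of Langevin paths gives polylogarithmically many rounds, with a number of queries polynomial in $d$ and $1/\varepsilon$ (Shen and Lee, 2019; Anari et al., 2024; Zhou and Sugiyama, 2025).

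*Structured targets.* Lee et al. (2018) obtain nearly linear work and polylogarithmic depth for sums of one-dimensional factors, under incoherence and bounds on derivatives of all orders. Cheng et al. (2014) do so for Gaussian fields with diagonally dominant precision matrices, and ask which Markov random fields admit such samplers. Coordinate Gibbs sampling needs $\tilde O(\kappa d)$ updates under strong log-concavity (Ascolani et al., 2024). These updates can be cheap, but they are sequential.

### 4.2 Comparison with the proposed methodology

Several ingredients of DG-PK are borrowed.

- The convergence of the outer Gibbs sampler is due to Chen et al. (2022).
- Alternating a reflection of an auxiliary variable with a harmonic half-turn is the mechanism of the proximal bouncy particle sampler (Chen et al., 2026a; see also Yuan et al., 2026). This is the closest earlier construction.
- One clock per factor is used in local bouncy particle samplers (Bouchard-Côté et al., 2018). Monmarché et al. (2020) construct exact samplers with small velocity jumps, at state-dependent rates.
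- Adjusting the injected noise to absorb the randomness of a force appears in Chen et al. (2014) and Matthews and Weare (2018). Skewing a symmetric noise by a gradient appears in Livingstone and Zanella (2022).
- Picard iteration of a whole path comes from the parallel samplers above. Lemma S1 uses the classical dyadic argument of Rademacher and Menshov.

What we add is the kick (6) and its analysis. The kick is exact up to an exponentially small error, occurs at times that do not depend on the state, and is Lipschitz in mean square. The first property allows a rate governed by the leverage of a single worker. The other two allow the kicks of all workers to be computed in parallel.

For local dimensions that are polylogarithmic in $d$, Theorem 5 improves the dependence on $d$ of the per-worker cost of every general sampler above. By the lower bound of Zhou and Suzuki (2026, Theorem 4), no guarantee for general smooth strongly log-concave targets can match it. The dependence on $\kappa$ is also sharp under H1 and H2. Indeed, their Theorem 9 gives log-Sobolev targets in dimension of order $\log^2\kappa$ that require $\Omega(\kappa)$ first-order queries. Such a target can be given to one worker, and independent Gaussian coordinates to the others.

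For large blocks the comparison is mixed. Our number of rounds remains polylogarithmic, and $\Omega(\log d)$ rounds are necessary for $b=1$ with polynomially many queries per round (Dogariu, 2026). However, our gradient count beats that of Chen et al. (2026b) only when $\tau\ll d^{3/5}$. At fixed accuracy, the subpolynomial samplers use fewer gradients once $\tau$ is a positive power of $d$.

## 5 Examples

### 5.1 Toy Gaussian Example

Take $b=d$, $A_i\theta=\theta_i$ and $U_i(z)=z^2/2$, so that $\Pi=\mathrm N_d$. DG-PK needs polylogarithmically many rounds and gradients per worker.

DG-LMC, with tolerance $\rho$, step size $\gamma\in(0,\rho/(1+\rho)]$ and $N$ local steps, acts independently on each coordinate. It starts from $z=0$ and $\theta\sim\mathrm N(0,\rho)$. A round applies $N$ times the update

$$z\leftarrow z-\gamma\big(z+(z-\theta)/\rho\big)+\sqrt{2\gamma}\,\xi,\qquad\xi\sim\mathrm N_1,$$

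and then draws $\theta\sim\mathrm N(z,\rho)$.

**Proposition 6.** *Let $0<\varepsilon\le\sqrt d/2$. Suppose that the law of the DG-LMC iterate is within $\varepsilon$ of $\Pi$ in $W_2$ at every round from $t$ on. Then $t\ge\sqrt d/(48\varepsilon)-1/4$, whatever $(\rho,\gamma,N)$.*

A sharper analysis of DG-LMC could therefore not have given Theorem 5.

### 5.2 Bayesian Logistic Regression and Factor Graphs

Suppose that $\max_id_i=O(1)$, that no $A_i$ vanishes, and that $Q$ is diagonal. Let $\mathrm{nnz}$ be the total number of non-zero entries of the $A_i$. We charge unit cost for a scalar random draw and for each operation in bounded dimension, including an evaluation of $\nabla U_i$ or $T$.

**Corollary 7.** *Under these conditions, H1 and H2, the accuracy of Theorem 5 is reached with total work $\tilde O(\kappa\,\mathrm{nnz})$ and parallel depth $\tilde O(\kappa)$. The computations of the master are included.*

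No convexity, incoherence, degree bound or higher smoothness is required. As an instance, consider logistic regression with design matrix $\mathbf X$ and prior $\mathrm N(0,m^{-1}I)$. Treat each observation and each prior coordinate as a factor of dimension one. Then H1 and H2 hold with

$$Q=\big(m+\|\mathbf X\|_{\rm op}^2/4\big)I,\qquad\kappa=1+\|\mathbf X\|_{\rm op}^2/(4m).$$

A machine hosting many observations makes the equivalent of $\tilde O(\kappa)$ passes over them.

## 6 Conclusion

A factorised posterior can be sampled to high accuracy in $\tilde O(\kappa)$ rounds, with a load per worker that depends on the global dimension only through logarithms. Two questions remain open here. The first is whether $\tau^{1/3}$ can be lowered to $\tau^{o(1)}$ while keeping this logarithmic dependence. The second is whether the same locality is compatible with a $\sqrt\kappa$ rate under strong convexity.

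---

# APPENDIX

## S1 Proof of Proposition 1

The projection $c\mapsto\bar c$ is 1-Lipschitz and $T(c,\xi)=T(\bar c,\xi)$. We may therefore assume $|c|,|c'|\le1/4$. Write $t=|c|$.

The variable $\psi(t,\omega)$ has distribution function $F_t$. The component of $\xi$ orthogonal to $c$ is unchanged and is independent of $\omega$. This gives the density.

For $t>0$,

$$\partial_tF_t(s)=\big(\varphi(s)-\varphi(1/(2t))\big)_+,\qquad\partial_sF_t(s)=(1-\chi(ts))\varphi(s)\ge\varphi(s)/2 .$$

Both derivatives are continuous. By the implicit function theorem, $\psi$ is $C^1$ for $t>0$ and $|\partial_t\psi|\le2$. Since $\psi(0+,\omega)=\omega$, we get $|\psi-\omega|\le2t\le1/2$.

Next, $\log\partial_\omega\psi=(\psi^2-\omega^2)/2-\log(1-\chi(t\psi))$. Using $|\log(1-r)|\le2|r|$ for $|r|\le1/2$, we find

$$|\log\partial_\omega\psi|\le2t|\omega|+2t^2+2t(|\omega|+2t)\le4t(|\omega|+3/8).$$

As $4t\le1$, convexity of the exponential yields $|\partial_\omega\psi-1|\le4t\,\mathrm e^{|\omega|+3/8}$.

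We now differentiate $T$ in $c\ne0$. In the direction $\hat c$, the derivative has norm $|\partial_t\psi|\le2$. In a unit direction $\mathbf e\perp c$, it equals

$$t^{-1}\big[(\psi-\omega)\mathbf e+(\partial_\omega\psi-1)\langle\mathbf e,\xi\rangle\hat c\big].$$

The variable $\langle\mathbf e,\xi\rangle$ is independent of $\omega$, and $\mathbb E\mathrm e^{2|\omega|}\le2\mathrm e^2$. The second moment of this vector is thus at most $4+32\mathrm e^{11/4}<23^2$.

Hence the derivative in any unit direction has $L^2$ norm at most $25$. The map $T(\cdot,\xi)$ is continuous at the origin. Integrating along the segment $[c,c']$, split at the origin if necessary, and applying Minkowski's inequality gives the Lipschitz bound. ∎

## S2 Proof of Proposition 2

In this section we condition on the times $t_e$ and the labels $i_e$. Almost surely no $t_e$ is a multiple of $\pi$. All bounds are uniform in the times and labels, so the conditioning can be removed at the end.

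Put $B_0=I$, so that $\sum_{i=0}^bB_i^\top B_i\preceq2I$. For a path $w$, define

$$[w]^2=\sum_{i=0}^b\sup_t|B_iw_t|^2,\qquad\|w\|_*^2=\mathbb E\big([w]^2\big).$$

The action of $R_t$ is isometric and commutes with that of each $B_i$. In particular,

$$[(R_t\mathbf w)_t]\le\sqrt2\,|\mathbf w|.\tag{S1}$$

### S2.1 Technical lemmata

**Lemma S1.** *For all $g$ and $z$,*

$$[\mathcal L(g,z)]\le\sqrt2\,\pi\Big(\frac1n\sum_k|g_k|^2\Big)^{1/2}+\sqrt{14}\,\ell\Big(\sum_eN_{i_e}|z_e|^2\Big)^{1/2}.$$

*Proof.* Since $\mathsf s\le1/n$,

$$\sup_t|B_i\mathcal L(g,0)_t|\le\frac\pi n\sum_k|B_ig_k|\le\pi\Big(\frac1n\sum_k|B_ig_k|^2\Big)^{1/2}.$$

Squaring and summing over $i$ gives the first term.

For $\mathsf I\subset\{1,\dots,E\}$, put $Z_{\mathsf I}=\sum_{e\in\mathsf I}\beta_{t_e}\otimes B_{i_e}^\top z_e$. Let $o\in(\mathbb R^d)^3$ be a unit vector. Worker $i$ owns at most $7N_i$ kicks, so (2) gives $\sum_eN_{i_e}^{-1}|B_{i_e}o|^2\le7$. Also $\langle o,Z_{\mathsf I}\rangle\le\sum_{e\in\mathsf I}|B_{i_e}o|\,|z_e|$. The Cauchy–Schwarz inequality then shows that

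$$|Z_{\mathsf I}|^2\le7\sum_{e\in\mathsf I}N_{i_e}|z_e|^2 .$$

Let $\mathcal D$ be the family of dyadic intervals $\{m2^j+1,\dots,(m+1)2^j\}$ contained in $\{1,\dots,E\}$. As $E\le7\mathsf N$, each index lies in at most $\ell$ of them. Each initial segment is a disjoint union of at most $\ell$ of them. Therefore

$$[\mathcal L(0,z)]^2\le\sum_{i=0}^b\ell\sum_{\mathsf I\in\mathcal D}|B_iZ_{\mathsf I}|^2\le2\ell\sum_{\mathsf I\in\mathcal D}|Z_{\mathsf I}|^2\le14\,\ell^2\sum_eN_{i_e}|z_e|^2.\qquad∎$$

Call a path *admissible* if $\|w\|_*<\infty$ and each $w_t$ is a measurable function of $X,X',u_0,v_0$ and $(\xi_e:t_e\le t)$. The zero path is admissible. The maps $\nabla f_i$ and $T$ grow at most linearly and there are finitely many kicks. Hence $\mathcal F$ preserves admissibility, and the sweep paths started at $X$ and $X'$ are admissible. Write $\mathcal M(w)=\mathcal L(g(w),z(w))$.

**Lemma S2.** *For admissible $w$ and $w'$, we have $\|\mathcal M(w)-\mathcal M(w')\|_*\le\frac14\|w-w'\|_*$.*

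*Proof.* Let $\delta_i=\|\sup_t|B_i(w_t-w_t')|\|_2$, so that $\sum_{i=0}^b\delta_i^2=\|w-w'\|_*^2$. The anchor is linear in the state, and $|B_ia(o)|\le|B_io|/\mathsf c\le\sqrt2|B_io|$ for every state $o$. In particular,

$$\|g_k(w)-g_k(w')\|_2\le\sqrt2\,h\,\delta_0 .$$

Consider a kick $e$ and put $i=i_e$. The values of $w$ and $w'$ entering (6) are taken before $t_e$, so they are jointly independent of $\xi_e$. We may therefore apply Proposition 1 conditionally on them. Since $\|D_i\|_{\rm op}\le\eta_i^2=h/N_i$ and $\mathsf s/\lambda_i\le1/N_i$,

$$\|z_e(w)-z_e(w')\|_2\le\frac h{N_i}\delta_i+25\,\frac{\mathsf s}{\lambda_i}\,h(1+\sqrt2)\delta_i\le\frac{62h}{N_i}\delta_i .$$

It follows that $\mathbb E\sum_eN_{i_e}|z_e(w)-z_e(w')|^2\le7(62h)^2\sum_i\delta_i^2$. By linearity of $\mathcal L$ and Lemma S1, the Lipschitz constant of $\mathcal M$ is at most

$$2\pi h+62\sqrt{98}\,\ell h\le625\,\ell h=1/4.\qquad∎$$

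### S2.2 Proof of Proposition 2

The matrix $\mathrm e^{\pi J}$ is the rotation of angle $\pi$ about the axis $(\mathsf c,\mathsf s,0)$. Thus

$$\Sigma\mathrm e^{\pi J}=\begin{pmatrix}\cos2\alpha&\sin2\alpha&0\\-\sin2\alpha&\cos2\alpha&0\\0&0&-1\end{pmatrix}.$$

Since $2n\alpha=\pi/2$, the first row of $R_{n\pi}$ is $(0,1,0)$. The $x$-component of $R_{n\pi}\mathbf w$ is therefore $u_0$, whatever $x_0$.

Let $w$ and $w'$ be the sweep paths started at $X$ and $X'$. By (7), (S1) and Lemma S2,

$$\|w-w'\|_*\le\sqrt2\|X-X'\|_2+\tfrac14\|w-w'\|_* .$$

Consequently,

$$\|\Psi(X)-\Psi(X')\|_2\le\|\mathcal M(w)-\mathcal M(w')\|_*\le\tfrac{\sqrt2}3\|X-X'\|_2,$$

which gives the first claim.

For the zero path, $g_k=\nabla f(0)$ and $z_e=\eta_{i_e}\xi_e$, so $\mathbb E\sum_eN_{i_e}|z_e|^2\le7h\mathsf Np$. By (S1) and Lemma S1,

$$\|\mathcal F(0)\|_*\le\sqrt2\|X\|_2+2\sqrt d+\sqrt2\,\pi|\nabla f(0)|+\ell\sqrt{98h\mathsf Np}.$$

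We have $\mathsf N\ge8$, $\ell\le\mathsf N$ and $d\le p$. The second and fourth terms are thus at most $\mathsf N\sqrt p/4$ and $\mathsf N\sqrt p/5$. Hence $\frac43\|\mathcal F(0)\|_*\le2\|X\|_2+\Delta$.

By Lemma S2, $\mathcal F$ is a $\frac14$-contraction with fixed point $w$. Both $\|w\|_*$ and $\|\mathcal F^L(0)\|_*$ are therefore at most $\frac43\|\mathcal F(0)\|_*$, and $\|\mathcal F^L(0)-w\|_*\le4^{-L}\|w\|_*$. The other two claims follow. ∎

## S3 Proof of Proposition 3

Let $\bar\nu=\nu\otimes\mathrm N_d\otimes\mathrm N_d$. Its density is $\varrho\propto\mathrm e^{-H}$, where $H(w)=|w|^2/2+f(x)$. Let $\phi_t$ be the flow of (5), and let $S_t$ be the associated deterministic Markov kernel. Let $P_i$ be the kernel of one kick of worker $i$. For a signed measure, $\|\cdot\|_1$ denotes the mass of its total variation.

The coordinates $\mathsf ca=\mathsf cx+\mathsf su$, $q=\mathsf sx-\mathsf cu$ and $v$ are orthonormal. In these coordinates, (5) reads

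$$\dot a=0,\qquad\dot q=v,\qquad\dot v=-q-\mathsf s\nabla f(a).$$

For each $a$ this is a rigid rotation, so $\phi_t$ preserves Lebesgue measure. Along the flow,

$$\dot H=\mathsf s\langle\nabla f(x)-\nabla f(a),v\rangle=\Gamma(w),\qquad\Gamma=\sum_i\Gamma_i,\quad\Gamma_i(w)=\mathsf s\langle r_i,B_iv\rangle.\tag{S2}$$

### S3.1 Technical lemma

**Lemma S3.** *The signed measure $\mathcal E_i=\lambda_i(\bar\nu P_i-\bar\nu)+\Gamma_i\bar\nu$ satisfies $\|\mathcal E_i\|_1\le\lambda_i\mathrm e^{-L}$.*

*Proof.* Put $c=\mathsf sr_i/(\lambda_i\eta_i)$, which depends only on $(x,u)$. A singular value decomposition of $B_i$ shows that

$$I-B_i^\top D_iB_i=(I-\eta_i^2B_i^\top B_i)^{1/2}.$$

Fix $(x,u)$. For independent standard Gaussian vectors $v$ and $\xi$, let

$$v'=(I-\eta_i^2B_i^\top B_i)^{1/2}v+\eta_iB_i^\top\xi .$$

Then $v'\sim\mathrm N_d$ and $\mathbb E[\xi\,|\,v']=\eta_iB_iv'$. Hence

$$\Gamma_i(x,u,v')=\lambda_i\,\mathbb E[\langle c,\xi\rangle\,|\,v'].$$

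A kick is the same map with $\xi$ replaced by $T(c,\xi)$. By Proposition 1, its output has density $1-\mathbb E[\chi(\langle\bar c,\xi\rangle)\,|\,v']$ with respect to $\mathrm N_d$. We integrate over $(x,u)\sim\nu\otimes\mathrm N_d$ and apply Jensen's inequality to get

$$\|\mathcal E_i\|_1\le\lambda_i\,\mathbb E\big|\langle c,\xi\rangle-\chi(\langle\bar c,\xi\rangle)\big| .$$

The integrand is at most $|\langle c,\xi\rangle|$. It vanishes unless $|c|>1/4$ or $|\langle c,\xi\rangle|>1/2$. Using $\mathbb E[|\langle c,\xi\rangle|\mid c]\le|c|$ and $(2L-1)!!\le L^L$, we obtain

$$\lambda_i^{-1}\|\mathcal E_i\|_1\le\tfrac14\mathbb E(4|c|)^{2L}+\tfrac12\mathbb E(2\langle c,\xi\rangle)^{2L}\le(4L)^L\,\mathbb E|c|^{2L}.\tag{S3}$$

It remains to bound the last moment. Since $x-a=-(\mathsf s/\mathsf c)u$, we have $|r_i|\le h|B_iu|/n$. Together with $\lambda_i^2\eta_i^2=hN_i/n^2$ and (3), this gives

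$$|c|^2\le\frac{hY}{n^2N_i}\le\frac{hY}{L(\tau_i+2L)},\qquad Y=|B_iu|^2 .$$

For $1\le k\le L$, Gaussian integration by parts and $B_i^\top B_i\preceq I$ yield

$$\mathbb EY^k=\mathbb E\langle u,Y^{k-1}B_i^\top B_iu\rangle\le(\tau_i+2k-2)\,\mathbb EY^{k-1}.$$

Thus $\mathbb EY^L\le(\tau_i+2L)^L$ and $\mathbb E|c|^{2L}\le(h/L)^L$. The right-hand side of (S3) is at most $(4h)^L\le\mathrm e^{-L}$. ∎

### S3.2 Proof of Proposition 3

Suppose first that all Poisson points are kept. Put $\Lambda=\sum_i\lambda_i=\mathsf N/n$. Let $\mu_t$ be the law at time $t$ within one half-turn, with $\mu_0=\bar\nu$. Conditioning on the last kick gives

$$\mu_t=\mathrm e^{-\Lambda t}\bar\nu S_t+\int_0^t\mathrm e^{-\Lambda(t-s)}\sum_i\lambda_i\,\mu_sP_iS_{t-s}\,\mathrm ds .$$

By (S2), the derivative of $s\mapsto\mathrm e^{-\Lambda s}\varrho\circ\phi_{-s}$ is $-\mathrm e^{-\Lambda s}\big((\Lambda-\Gamma)\varrho\big)\circ\phi_{-s}$. The function $\Gamma$ is $\bar\nu$-integrable and $\phi_s$ preserves volume. Integrating this identity therefore gives

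$$\bar\nu=\mathrm e^{-\Lambda t}\bar\nu S_t+\int_0^t\mathrm e^{-\Lambda(t-s)}\big((\Lambda-\Gamma)\bar\nu\big)S_{t-s}\,\mathrm ds .$$

Subtracting the two equations,

$$\mu_t-\bar\nu=\int_0^t\mathrm e^{-\Lambda(t-s)}\sum_i\big[\lambda_i(\mu_s-\bar\nu)P_i+\mathcal E_i\big]S_{t-s}\,\mathrm ds .$$

Markov kernels do not increase $\|\cdot\|_1$. By Lemma S3,

$$\|\mu_t-\bar\nu\|_1\le m(t):=\int_0^t\Lambda\mathrm e^{-\Lambda(t-s)}\big(\|\mu_s-\bar\nu\|_1+\mathrm e^{-L}\big)\mathrm ds .$$

Almost everywhere, $m'(t)=\Lambda(\|\mu_t-\bar\nu\|_1-m(t)+\mathrm e^{-L})\le\Lambda\mathrm e^{-L}$. One half-turn thus moves $\bar\nu$ by at most $\frac\pi2\Lambda\mathrm e^{-L}$ in TV. Flips preserve $\bar\nu$. By the triangle inequality, $n$ half-turns move it by at most $\frac\pi2\mathsf N\mathrm e^{-L}$.

Finally, the number of points of worker $i$ is Poisson with mean $\pi N_i$. By Chernoff's bound, it exceeds $7N_i$ with probability at most

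$$\exp\big((\mathrm e-1)\pi N_i-7N_i\big)\le\mathrm e^{-L}.$$

Discarding the excess points therefore changes the output with probability at most $b\,\mathrm e^{-L}\le\mathsf N\mathrm e^{-L}/8$. Since $\pi/2+1/8\le2$, the result follows. ∎

## S4 Proof of Proposition 4

Let $X_0^\circ\sim\nu$ be independent of everything else. Define $X^\circ_{j+1}=\Psi(X_j^\circ)$ using the same randomness as $X_{j+1}=\hat\Psi(X_j)$. By Proposition 3,

$$\mathrm{TV}(\operatorname{Law}X_L^\circ,\nu)\le2L\mathsf N\mathrm e^{-L}.\tag{S4}$$

Integration by parts gives

$$d=\mathbb E\langle X_0^\circ,X_0^\circ+\nabla f(X_0^\circ)\rangle\ge(1-h)\|X_0^\circ\|_2^2-|\nabla f(0)|\,\|X_0^\circ\|_2 .$$

Hence $\|X_0^\circ\|_2\le2(\sqrt d+|\nabla f(0)|)\le\Delta$.

By Proposition 2 and induction, $\|X_j\|_2\le(2^j-1)\Delta$. The same proposition then gives, for $j<L$,

$$\|X_{j+1}-X_{j+1}^\circ\|_2\le\tfrac12\|X_j-X_j^\circ\|_2+2^{-L}\Delta .$$

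It follows that

$$\|X_L-X_L^\circ\|_2\le3\cdot2^{-L}\Delta.\tag{S5}$$

Put $\sigma=2^{-L/2}$. By Pinsker's inequality, $\mathrm{TV}(\mathrm N(x,\sigma^2I),\mathrm N(x',\sigma^2I))\le|x-x'|/(2\sigma)$. By (S5), the laws of $X_L+\sigma\zeta$ and $X_L^\circ+\sigma\zeta$ are thus within $\frac32\sigma\Delta$ in TV.

The potential of $\nu$ has a 2-Lipschitz gradient, whose mean under $\nu$ is zero. The KL divergence from $\nu$ of its translate by $z$ is therefore at most $|z|^2$. Pinsker's inequality and convexity give $\mathrm{TV}(\nu*\mathrm N(0,\sigma^2I),\nu)\le\sigma\sqrt d$.

We add these two bounds to (S4) and use $L\mathrm e^{-L}\le\sigma$. The total is at most $\sigma(\frac32\Delta+2\mathsf N+\sqrt d)\le4\sigma\Delta$. ∎

## S5 Proof of Theorem 5

After the change of variable $\theta\mapsto Q^{1/2}\theta$, we may assume $Q=I$. Then $\nabla U$ is 1-Lipschitz. Let $\mathsf P$ be the exact Gibbs kernel, which draws $x$ from (4). Let $\hat{\mathsf P}$ be the kernel of one iteration of Algorithm 1. We use three known consequences of H2.

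- **(a)** $\mathrm{KL}(\mu\mathsf P^k|\Pi)\le(1+h/\kappa)^{-2k}\,\mathrm{KL}(\mu|\Pi)$ (Chen et al., 2022, Theorem 3).
- **(b)** $W_2^2(\mu,\Pi)\le2\kappa\,\mathrm{KL}(\mu|\Pi)$ (Otto and Villani, 2000; Bakry et al., 2014, Section 9.6).
- **(c)** $\Pi(F\ge\int F\,\mathrm d\Pi+t)\le\mathrm e^{-t^2/(2\kappa)}$ for 1-Lipschitz $F$ and $t\ge0$ (Bakry et al., 2014, Section 5.4).

**The exact chain.** Let $\mu_0=\mathrm N(\bar\theta,I)$ and $\mu_k=\mu_0\mathsf P^k$. The vector field

$$\nabla\log(\mathrm d\mu_0/\mathrm d\Pi)(\theta)=\nabla U(\theta)-(\theta-\bar\theta)$$

has norm at most $G$ in $L^2(\mu_0)$. By H2, $\mathrm{KL}(\mu_0|\Pi)\le\kappa G^2/2$. Since $(1+h/\kappa)^K\ge2^{Kh/\kappa}\ge2^L$, facts (a) and (b) and Pinsker's inequality give

$$\mathrm{TV}(\mu_K,\Pi)\le2^{-L}\sqrt\kappa\,G,\qquad W_2(\mu_k,\Pi)\le\kappa G\quad(k\ge0).\tag{S6}$$

**The implemented chain.** Integration by parts gives $\int|\nabla U|^2\mathrm d\Pi\le d$. For $\mathbf y\sim\mu_k*\mathrm N(0,hI)$, (S6) then yields

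$$\|\nabla U(\mathbf y)\|_2\le\sqrt d+\kappa G+\sqrt{hd}\le2\kappa G .$$

As $\nabla f(0)=\sqrt h\nabla U(\mathbf y)$ and $\sqrt h\le1/50$, we get $\mathbb E\Delta\le\kappa G+\mathsf N\sqrt p$ for such a $\mathbf y$. We now use the identity

$$\mu_0\mathsf P^K-\mu_0\hat{\mathsf P}^K=\sum_{k=0}^{K-1}\mu_k(\mathsf P-\hat{\mathsf P})\hat{\mathsf P}^{K-k-1}.$$

Together with Proposition 4 and (S6), it gives

$$\delta:=\mathrm{TV}(\operatorname{Law}\theta_K,\Pi)\le5K\,2^{-L/2}\big(\kappa G+\mathsf N\sqrt p\big).\tag{S7}$$

**The final projection.** By (S6) with $k=0$, $\int|\theta-\bar\theta|\,\mathrm d\Pi\le\sqrt d+\kappa G\le2\kappa G$. Fact (c) therefore gives

$$\Pi(|\theta-\bar\theta|>\mathsf R+t)\le\mathrm e^{-L}\mathrm e^{-t^2/(2\kappa)},\qquad t\ge0 .$$

Let $\Pi'$ be the image of $\Pi$ under the projection. This tail bound yields $\mathrm{TV}(\Pi',\Pi)\le\mathrm e^{-L}$ and $W_2^2(\Pi',\Pi)\le2\kappa\mathrm e^{-L}$. The laws $\hat\Pi$ and $\Pi'$ are within $\delta$ in TV, and both are carried by a ball of radius $\mathsf R$. Hence

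$$\mathrm{TV}(\hat\Pi,\Pi)\le\delta+\mathrm e^{-L},\qquad W_2(\hat\Pi,\Pi)\le2\mathsf R\sqrt\delta+\sqrt{2\kappa}\,\mathrm e^{-L/2}.\tag{S8}$$

**Choice of $L$.** For every $n\ge1$, (2) and (3) give

$$\mathsf N\le b(L+1)+L(p+2Lb)\le3L^2p .$$

Thus $\ell=O(\log(Lp))$ and $K=O(\kappa L\log(Lp))$. By (S7), both bounds in (S8) are at most $(\kappa GpL)^{C_0}2^{-L/4}$ for a universal constant $C_0$. This is at most $\varepsilon$ once $C$ is large enough. The accuracy guarantee therefore holds for every $n\ge1$.

**Cost.** For this $L$ we have $\ell=O(L)$ and $K=O(\kappa L^2)$. One round computes $G$. Each of the $K$ iterations consists of $L$ sweeps of $L$ rounds, which proves item 1.

In each round, worker $i$ receives at most $n+7N_i$ points of $\mathbb R^{d_i}$ and returns the gradients at these points. For the stated $n$ and $\tau=\max_i\tau_i$, (3) gives $N_i\le1+L+n$. Moreover $n=O(L+(L\tau)^{1/3})$, which proves item 2. For $\tau=d/b$, the bound $\sum_i\tau_i\le d$ gives $\mathsf N/b\le1+L+n$, and the last statement follows. ∎

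## S6 Proofs of Proposition 6 and Corollary 7

**Proof of Proposition 6.** Put $k=\rho/(1+\rho)$ and $q=(1-\gamma/k)^N\in[0,1)$. In each coordinate, the $N$ local steps map $z$ to $qz+(1-q)(1-k)\theta$ plus an independent centred Gaussian variable of variance $k(1-q^2)/(1-\gamma/(2k))$.

Since $\theta\sim\mathrm N(z,\rho)$, the variable $z$ follows a centred Gaussian autoregression. Its coefficient is $r=1-(1-q)k$ and its innovation variance is

$$V=(1-q)^2k(1-k)+\frac{k(1-q^2)}{1-\gamma/(2k)} .$$

We have $(1-q)^2k(1-k)+k(1-q^2)=1-r^2$ and $0<\gamma\le k$. Therefore

$$1-r^2\le V\le2(1-r^2)\le4\rho .$$

The iterate at round $s$ has law $\mathrm N(0,\sigma_s^2I)$, which is at $W_2$-distance $\sqrt d\,|\sigma_s-1|$ from $\Pi$.

The lower bound on $V$ gives $\lim_s\sigma_s^2\ge1+\rho$. The hypothesis then forces $\sqrt{1+\rho}\le1+\varepsilon/\sqrt d$, so $\rho\le3\varepsilon/\sqrt d$. The upper bound on $V$ gives $\sigma_t^2\le(4t+1)\rho$, while the hypothesis forces $\sigma_t\ge1/2$. Hence $4t+1\ge\sqrt d/(12\varepsilon)$. ∎

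**Proof of Corollary 7.** Take $L$ as in Theorem 5 and $n=1$. By Section S5 the accuracy guarantee holds, and $N_i=O(L^2)$ for all $i$. As $Q$ is diagonal, $B_i$ has the same sparsity pattern as $A_i$. Also $b\le\mathrm{nnz}$ and $d\le\mathrm{nnz}$.

For each sweep, the clock of worker $i$ is generated from $7N_i$ exponential variables. For each coordinate $j$, list in time order the kicks $e$ for which column $j$ of $B_{i_e}$ is non-zero. These lists have total length $O(L^2\,\mathrm{nnz})$ and are built by parallel sorting.

To apply $\mathcal F$, compute along list $j$ the prefix sums of the vectors $\beta_{t_e}(B_{i_e}^\top z_e)_j\in\mathbb R^3$. The other terms in (7) are explicit functions of time multiplying coordinates of $\mathbf w$ and $g_0$. This provides coordinate $j$ of the new path at times $0$ and $\pi$, and just before each kick in list $j$. These are the only values needed for the next application of $\mathcal F$ and for the output.

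Sorting, prefix sums and sparse products all take nearly linear work and polylogarithmic depth. Each of the $O(\kappa L^4)$ applications of $\mathcal F$ thus has work $\tilde O(\mathrm{nnz})$ and depth $\tilde O(1)$. The remaining steps of Algorithm 1 are vector operations and satisfy the same bounds. ∎
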